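\documentclass[draftcls, onecolumn, 12pt]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite,booktabs}
\usepackage[ruled,linesnumbered]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Joint Channel Probing and Fair Scheduling over Arbitrary Independent Channels: Heterogeneity Costs at Most Half a Probe}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When each channel probe takes a fraction $\beta$ of a slot, the throughput of proportional fair (PF) scheduling is known explicitly if all users have the same fading law up to scale. This work removes that assumption. The $K$ users have arbitrary rate distributions with finite positive means, rates are independent across users and slots, and $\beta\le 1/2$. We give a scheme under which every user obtains at least the PF throughput it would have among $K$ copies of itself, in a slot shortened by half a probe. Conversely, under any scheme the ratios of the users' throughputs to their full-slot homogeneous values average less than $2$, and less than $5/4$ when $K\ge1/\beta-1$. The best constant is found for every $K$ and $\beta$. For $K\ge1/\beta-1$, the scheme therefore attains a fraction $4/5-O(\beta)$ of the optimal geometric-mean throughput. A weighted version describes the whole throughput region by single-user formulas, within a factor $1-O(\beta)$ from inside and $2$ from outside. The per-user guarantees also hold almost surely in the long run when the distributions are unknown, with no exploration beyond one initial probe per user.
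\end{abstract}

\section{Introduction}
An opportunistic scheduler gains by serving users whose channels are momentarily good, but it must first spend time finding them. Zhou, Fan and Guo \cite{zhou} studied this tradeoff under proportional fairness (PF) \cite{kelly}. Their controller probes users one at a time, loses a fraction $\beta$ of the slot per probe, and then serves one probed user. They derived a threshold rule and a formula for its scheduling gain, under the assumption that all rates have the same distribution after division by their means.

A cell with both static and mobile users violates this assumption, and the difficulty is a conflict of interest. A user with a steady channel wants probing to end at once. A user whose channel is rarely good wants it to go on for most of the slot. Both draw on the same slot. We ask two questions: 1) can every user still get the gain that it would enjoy among users of its own kind? and 2) how much more can the best scheme extract from the differences between users? The answers are yes, up to half a probe, and less than $25\%$ on average once there are enough users to fill a slot with probes.

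Earlier work on heterogeneous channels with this overhead is mostly algorithmic. Throughput-maximizing and queue-stabilizing policies are characterized in \cite{cp,cpak} by a dynamic program over sets of users. A simpler scheme is compared with probing all users in \cite{karaca}. Related probing problems admit approximation schemes \cite{fu,segev} or constant-factor algorithms \cite{amanatidis}. These methods optimize a given weighted sum. They do not give a formula for what an individual user can obtain.

When probing is free, both questions have answers. CDF-based scheduling \cite{park,bonald,patil,jin} serves the user with the highest quantile and gives each user exactly its homogeneous throughput. In fair division, such a guarantee is called the identical-preferences lower bound \cite{moulin}. Hamza, Jagers, Sudbury and Tokarev \cite{hamza} proved that mixing $K$ distributions raises an expected maximum by a factor of at most $2-1/K$. To our knowledge, neither result had a counterpart for sequential probing with overhead. We prove both counterparts. They reduce to these two results as $\beta\to0$ with $K$ fixed.

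Our scheme borrows the descending order and the capped values of Weitzman's rule \cite{weitzman,kww}. The new ingredient is the score: each user is ranked by the airtime it would expect against copies of itself. The converse uses the threshold decomposition familiar from prophet inequalities \cite{samuel}. The paper is arranged as follows.
\begin{itemize}
\item Section II gives the model.
\item Section III treats known distributions. It contains the per-user guarantee (Theorem~\ref{th:ach}), the sharp converse (Theorem~\ref{th:conv}), the resulting bounds on the PF optimum, and the bounds on the throughput region (Theorem~\ref{th:region}).
\item Section IV proves the same per-user guarantee, in the long run, for unknown distributions.
\item Section V evaluates the constants. It also shows that the rule of \cite{zhou}, used outside its assumption, can fall short of the guarantee by a factor of order $1/\beta$.
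\end{itemize}

\section{The Network Model}
There are $K\ge2$ saturated users. In slot $i$, user $k$ has rate $R_k(i)\ge0$, with distribution function $F_k$ and mean $r_k\in(0,\infty)$. All rates are independent. No relation among $F_1,\dots,F_K$ is assumed. The slot index is omitted when possible.

A probe reveals one user's rate and takes a fraction $\beta\in(0,1/2]$ of the slot. The controller probes distinct users in an order that may be random and adaptive. After $J$ probes it serves one of the probed users. With $I_k$ indicating that user $k$ is served, the data delivered to $k$ is
\[
B_k=(1-J\beta)^+R_kI_k .
\]
We write $N=1/\beta$ and $L=N-1\ge1$. Neither needs to be an integer.

The \emph{throughput region} $\mathcal R$ is the closure of the set of vectors $\bm T$ with $0\le\bm T\le\E\bm B$ for some randomized one-slot rule. It is convex. Since slots are independent, it also contains the expected average throughput of any scheme that uses past slots. The PF point $\bm T^*$ maximizes $\sum_k\ln T_k$ over $\mathcal R$.

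\section{Probing and Scheduling with Known Rate Distributions}

\subsection{The Homogeneous Benchmark}
Fix a rate distribution $F$. Let $g(m)=\E(R-m)^+$, and let $M_j$ be the maximum of $j$ independent samples, with $M_0=0$. For real $n\ge0$ and $x>0$, put
\begin{equation}\label{eq:W}
W(n,x)=\sum_{j\ge0}\min\{1,(n-j)^+\}\;\E\Big[\big((x-1-j)g(M_j)-M_j\big)^+\Big].
\end{equation}
Part (a) below is the monotone stopping argument of \cite{ferguson,zhou}.

\begin{lemma}\label{lem:W}
(a) For integer $n\ge1$ and $x\ge1$, $W(n,x)$ is the maximum of $\E[(x-J)^+M_J]$ over randomized stopping times $1\le J\le n$.

(b) $W(\cdot,x)$ is concave and nondecreasing, and is constant for $n\ge\lceil x-1\rceil$.

(c) If $1\le x'<x$, then $W(n,x')\ge\big(\frac{x'-1}{x-1}\big)^2W(n,x)$.
\end{lemma}

\begin{IEEEproof}
Let $\Delta_j=(x-1-j)g(M_j)-M_j$. We may assume $J\le x$, and then $\E[(x-J)M_J]=\E\sum_{j<J}\Delta_j$. The sequence $\Delta_j^+$ is nonincreasing. Hence stopping at the first $j\ge1$ with $\Delta_j\le0$, or at $n$, collects exactly the positive terms. This gives (a), and the same monotonicity gives (b).

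For (c), it suffices to take $n$ an integer. Let $q=(x'-1)/(x-1)$. Run the optimal rule for $x$, but make each sample a real probe with probability $q$ and simulate it otherwise. Count a reward only if the first maximal sample is real. Given all sample values, the expected reward is at least
\[
q\big(x'-1-q(J-1)\big)M_J=q^2(x-J)M_J .
\]
Now apply (a) to $x'$.
\end{IEEEproof}

Let $W_k$ be the function \eqref{eq:W} for $F_k$. For a \emph{share} $\phi\in(0,1]$ and $0\le\delta\le3/2$, define
\begin{equation}
h_k^\delta(\phi)=\beta\phi\,W_k(1/\phi,\,N-\delta),\qquad h_k^\delta(0)=0,\qquad h_k=h_k^0 .
\end{equation}
By Lemma~\ref{lem:W}(a) and symmetry, $h_k(1/n)$ is the PF throughput of one user in a system of $n$ users with law $F_k$. In particular, $h_k(1/K)$ is the throughput evaluated in \cite[Theorem 4]{zhou}. The function $h_k^\delta$ is the same quantity when the duration of $\delta$ probes is removed from every slot. By Lemma~\ref{lem:W}(c),
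\begin{equation}\label{eq:eta}
h_k^\delta\ge\eta_\delta h_k,\qquad \eta_\delta=\big((1-\delta/L)^+\big)^2=1-2\delta\beta+O(\beta^2).
\end{equation}
By Lemma~\ref{lem:W}(b), $h_k^\delta$ is continuous, concave and nondecreasing. For $\phi\le\beta$ we have $h_k(\phi)=\phi V_k$, where $V_k=\beta W_k(\lceil L\rceil,N)$ is the sum throughput of a large population with law $F_k$.

\subsection{The Algorithm}
Each user has parameters $(n,b,x)$, set in one of two ways:
\begin{itemize}
\item \emph{Equal mode:} $(n,b,x)=(K,\,K-1,\,N)$ for all users.
\item \emph{Weighted mode:} given shares $\phi_k>0$ with $\sum_k\phi_k\le1$, user $k$ has $(n,b,x)=(1/\phi_k,\,1/\phi_k,\,N-1)$.
\end{itemize}
In both modes $n>1$ and $x\ge1$. The following objects depend only on these parameters, on $\beta$ and on the user's own law $F$.

Let $Q(u)=\inf\{m:F(m)\ge u\}$. The quantile of an observed rate $R$ is
\begin{equation}\label{eq:U}
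U=F(R-)+\xi\,\big(F(R)-F(R-)\big),
\end{equation}
where $\xi$ is an independent uniform variable on $(0,1)$. Then $U$ is uniform and $R=Q(U)$ almost surely. With $|\cdot|$ denoting Lebesgue measure, define for $u,t\in(0,1)$
\begin{align}
\psi(u)&=\big|\{p\in[0,1]:\ (x-2-(n-1)p)\,g(Q(u))>Q(u)\}\big|,\label{eq:psi}\\
\theta(u)&=\frac{\psi(u)}{\psi(u)+(1-\psi(u))u},\qquad v(t)=|\{u:\theta(u)>t\}| .\label{eq:theta}
\end{align}
The functions $\psi$ and $\theta$ are nonincreasing, and $\theta$ is strictly decreasing where $0<\theta<1$. On the unit square, let
\begin{equation}
\sigma(t,u)=1-t+tu,\qquad p(t,u)=\frac{tu}{\sigma(t,u)},\qquad S=\sigma^b\Big(1-\frac{bp}{L}\Big)^+ .
\end{equation}
Setting $S(1,0)=0$ makes $S$ continuous. For $t,u\in(0,1)$, we have $t<\theta(u)$ if and only if $p(t,u)<\psi(u)$.

These formulas describe a virtual clock. The user is probed at a uniform time $A$, and it claims the slot once the clock has passed both $A$ and $\theta(U)$. At the point $(t,v(t))$, $\sigma$ is the probability that the user has not yet claimed, and $p$ is the conditional probability that it has used a probe anyway. A claimant facing $b$ such users wins with probability $\sigma^b$, and then expects $L-bp$ probe durations to remain. The score $S$ is this product, normalized to lie in $[0,1]$.

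\begin{algorithm}
\caption{Probing and scheduling by scores (one slot)}
For each user $k$, draw an independent uniform $A_k$ and set $a_k\leftarrow S_k(A_k,v_k(A_k))$\;
\Repeat{the largest $c_l$ so far is at least every unprobed $a_l$, or no user or time is left}{
Probe an unprobed user $k$ with the largest $a_k$, and compute $U_k$\;
$c_k\leftarrow\min\{a_k,\ S_k(\theta_k(U_k),U_k)\}$\;
}
Serve a probed user with the largest $c_k$\;
\end{algorithm}

Once the functions \eqref{eq:theta} are available, a slot needs $O(K)$ evaluations and one sort.

\begin{theorem}\label{th:ach}
For arbitrary $F_1,\dots,F_K$ in the model of Section II, Algorithm 1 gives every user $k$
\[
\E B_k\ge h_k^{1/2}(1/K)\ \text{ in equal mode},\qquad
\E B_k\ge h_k^{3/2}(\phi_k)\ \text{ in weighted mode}.
\]
\end{theorem}

No guarantee that depends only on $F_k$, $K$ and $\beta$ can exceed $h_k(1/K)$, because all users might have law $F_k$. The first bound is thus the best of its kind up to half a probe.

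The proof uses two lemmas about a single user. To break ties at the end of the clock, let $\Theta=\theta(U)$ if $\theta(U)<1$, and $\Theta=2-U$ otherwise. Then $\Theta$ is a nonincreasing function of $U$, strictly decreasing where it is positive. Extend $v$ to $[0,2]$ by $v(t)=\Pr\{\Theta>t\}$, and set
\[
\gamma(t)=\big(\min\{t,1\},\,v(t)\big),\qquad Z=\max\{A,\Theta\}.
\]
Since $\Theta$ has no positive atom, $\gamma$ is continuous.

\begin{lemma}\label{lem:cal}
The scores satisfy $c=S(\gamma(Z))$. For every $w\in(0,1]$, the numbers $\sigma^w=\Pr\{c<w\}$ and $p^w=\Pr\{a\ge w\mid c<w\}$ satisfy
\begin{equation}\label{eq:cal}
(\sigma^w)^b\,(1-b\,p^w/L)=w .
\end{equation}
\end{lemma}

\begin{IEEEproof}
By independence of $A$ and $U$,
\[
\sigma(\gamma(t))=\Pr\{Z>t\},\qquad p(\gamma(t))=\Pr\{A\le t\mid Z>t\},
\]
the latter whenever the former is positive. The first function is nonincreasing. We check that the second is nondecreasing. It equals $0$ at $t=0$, and $1$ for $t\ge1$. For $0<t<1$, put $y=t/(1-t)$ and $o=\psi/(1-\psi)\in[0,\infty]$. Then
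\[
\frac{p(\gamma(t))}{1-p(\gamma(t))}=y\,\big|\{u\in(0,1):yu<o(u)\}\big|=\big|\{z\in(0,y):z<o(z/y)\}\big| .
\]
This is nondecreasing in $y$ because $o$ is nonincreasing.

Hence $s(t)=S(\gamma(t))$ is continuous and nonincreasing, with $s(0)=1$ and $s(2)=0$. If $\Theta>0$, then $\gamma(\Theta)=(\theta(U),U)$. If $\Theta=0$, then $S(\theta(U),U)=1=s(0)$. So $a=s(A)$ and $c=\min\{s(A),s(\Theta)\}=s(Z)$.

Let $t_w=\max\{t:s(t)\ge w\}$. Then $\{c<w\}=\{Z>t_w\}$ and $\{a\ge w\}=\{A\le t_w\}$. The identity $s(t_w)=w$ is \eqref{eq:cal}.
\end{IEEEproof}

The optimal homogeneous rule counts its probes, while the virtual clock only estimates their number. The next lemma bounds the resulting loss.

\begin{lemma}\label{lem:half}
Let $\omega=\sigma^{n-1}\big(x-1-(n-1)p\big)$, with $\omega(1,0)=0$. For all real $n>1$ and $x\ge1$,
\[
n\,\E\big[R\,\omega(\gamma(Z))\big]\ge W(n,\,x-1/2).
\]
\end{lemma}

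\emph{Proof:} The proof is given in the Appendix.

\begin{IEEEproof}[Proof of Theorem~\ref{th:ach}]
Define $c_l$ for every user, probed or not. The triples $(R_l,a_l,c_l)$ are independent across users. Let
\begin{equation}\label{eq:Y}
Y_k=\beta\big(L-\#\{l\ne k:a_l\ge c_k\}\big)^+\;\mathbf 1\{c_l<c_k\text{ for all }l\ne k\}.
\end{equation}
We claim that $B_k\ge R_kY_k$. Suppose $Y_k>0$. Fewer than $N$ users have $a_l\ge c_k$, so there is time to probe them all. The algorithm does not stop before probing $k$, since $c_l<c_k\le a_k$ for $l\ne k$. It never probes a user with $a_l<c_k$. Thus it serves $k$, with airtime at least $Y_k$.

Condition on $(A_k,U_k)$, and suppose that $c_k=w>0$. Write $\sigma_l,p_l$ for the numbers in Lemma~\ref{lem:cal} for user $l$. Dropping the positive part in \eqref{eq:Y} gives
\[
\E[Y_k\mid A_k,U_k]\ge\beta L\Big(1-\sum_{l\ne k}\frac{p_l}{L}\Big)\prod_{l\ne k}\sigma_l .
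\]
In both modes, $\kappa=\sum_{l\ne k}1/b_l$ lies in $(0,1]$. By \eqref{eq:cal}, each $1-b_lp_l/L$ is positive. The weighted arithmetic--geometric mean inequality yields
\[
1-\sum_{l\ne k}\frac{p_l}{L}=(1-\kappa)+\sum_{l\ne k}\frac1{b_l}\Big(1-\frac{b_lp_l}{L}\Big)\ge\prod_{l\ne k}\Big(1-\frac{b_lp_l}{L}\Big)^{1/b_l}.
\]
Using \eqref{eq:cal} again,
\begin{equation}\label{eq:price}
\E[Y_k\mid A_k,U_k]\ge\beta L\,c_k^{\kappa}.
\end{equation}
This also holds when $c_k=0$. The other users' distributions no longer appear.

Now use the parameters of user $k$, and evaluate $\sigma$, $p$ and $\omega$ at $\gamma(Z)$. In equal mode, $\kappa=1$ and $Lc_k=\omega^+$. In weighted mode, $\kappa\le(n-1)/n$, so
\[
Lc_k^\kappa\ge Lc_k^{(n-1)/n}\ge\sigma^{n-1}(L-np)\ge\sigma^{n-1}\big(L-1-(n-1)p\big)=\omega .
\]
In either case, Lemma~\ref{lem:half} gives
\begin{equation}\label{eq:RY}
\E B_k\ge\E[R_kY_k]\ge\frac{\beta}{n}W_k(n,x-1/2),
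\end{equation}
which is the stated bound.
\end{IEEEproof}

\subsection{On the Near-Optimality of Algorithm 1}
Write the airtime after $j$ probes as $(1-j\beta)^+=\beta Le_j$, and define
\[
e_j=\Big(1-\frac{j-1}{L}\Big)^+,\qquad D_n=\sum_{j=1}^ne_j,\qquad
C_n=\max_{1\le j\le n}\Big(e_j+\frac{D_{j-1}}{D_n}\Big),
\]
with $D_0=0$. Note that $e_j>0$ exactly when $j\le\lceil L\rceil$.

\begin{theorem}\label{th:conv}
Every $\bm T\in\mathcal R$ satisfies
\begin{equation}\label{eq:conv}
\frac1K\sum_{k=1}^K\frac{T_k}{h_k(1/K)}\le C_K
\qquad\text{and}\qquad
\sum_{k=1}^K\frac{T_k}{V_k}\le\frac{5-\beta}{4}.
\end{equation}
Here $C_K<2$ always, and $C_K\le(5-\beta)/4$ if $K\ge L$. For each $K$ and $\beta$, no constant smaller than $C_K$ is valid for all distributions.
\end{theorem}

The supporting lemma turns a bound on the homogeneous value into a bound on the tail. It uses the single-crossing comparison with a geometric sequence that is standard in reliability theory \cite{barlow}.

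\begin{lemma}\label{lem:tail}
Let $n\ge1$ be an integer and $\rho=1-1/D_n$. If $W(n,N)\le Ly$, then $g(\rho y)\le y/D_n$.
\end{lemma}

\begin{IEEEproof}
The sequence $d_j=e_j\mathbf 1\{j\le n\}-\rho^{j-1}$, $j\ge1$, sums to zero. It vanishes at $j=1$, is concave for $j\le\min\{n,\lceil L\rceil\}$, and is nonpositive afterwards. So it is nonnegative up to some index and nonpositive beyond it. Therefore $\sum_jd_jq^{j-1}\ge0$ for $q\in[0,1]$, that is,
\[
\sum_{j\le n}e_jq^{j-1}\ge\frac1{1-\rho q}.
\]
Take $q=F(\rho y)$, and apply Lemma~\ref{lem:W}(a) to the rule that serves the first rate above $\rho y$. This gives
\[
y\ge\frac{g(\rho y)+\rho y(1-q)}{1-\rho q},
\]
which rearranges to $g(\rho y)\le(1-\rho)y$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:conv}]
Consider any rule, and let $k_1,\dots,k_J$ be the users it probes. We may assume $1\le J\le\min\{K,\lceil L\rceil\}$. For $\tau\ge0$, the served rate is at most $\tau+\sum_{j\le J}(R_{k_j}-\tau)^+$, and $e_J\le e_j$ for $j\le J$. The event that probe $j$ takes place and goes to user $k$ is independent of $R_k$. Hence
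\begin{equation}\label{eq:thr}
\frac1{\beta L}\sum_k\E B_k\le\E\Big[e_J\tau+\sum_{j\le J}e_j\,g_{k_j}(\tau)\Big].
\end{equation}

Let $n$ be $K$ or $\lceil L\rceil$, so that $J\le n$. Rescaling a user's rates does not change $T_k/W_k(n,N)$, so assume $W_k(n,N)=L$ for all $k$. Lemma~\ref{lem:tail} gives $g_k(\rho)\le1/D_n$. With $\tau=\rho$, \eqref{eq:thr} becomes
\begin{equation}\label{eq:Cn}
\sum_k\frac{\E B_k}{\beta W_k(n,N)}\le\E\Big[e_J\rho+\frac{D_J}{D_n}\Big]=\E\Big[e_J+\frac{D_{J-1}}{D_n}\Big]\le C_n .
\end{equation}
For $n=K$ this is the first inequality in \eqref{eq:conv}. The bound $C_n<2$ is immediate from the definition.

Suppose $n\ge\lceil L\rceil$, and let $f$ be the fractional part of $N$. Then
\[
LD_n=\sum_{j\ge1}(N-j)^+=\frac{NL+f(1-f)}2,
\]
so $D_n\ge N/2$. For $j=i+1\le\lceil L\rceil$,
\[
e_j+\frac{D_{j-1}}{D_n}\le1-\frac iL+\frac2N\Big(i-\frac{i(i-1)}{2L}\Big)=1+\frac{i(L-i)}{NL}\le1+\frac L{4N}=\frac{5-\beta}4 .
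\]
For larger $j$ the left side equals $1$. This bounds $C_n$, and \eqref{eq:Cn} with $n=\lceil L\rceil$ gives the second inequality in \eqref{eq:conv}.

For sharpness, call a user \emph{steady} if its rate is always $1$. Call it \emph{bursty} if its rate is $1/\varepsilon$ with probability $\varepsilon$, and $0$ otherwise. By \eqref{eq:W}, $W(K,N)=L$ for a steady user, and $W(K,N)\to LD_K$ for a bursty user as $\varepsilon\to0$. Let $j$ attain $C_K$. Probe $j-1$ bursty users in turn and serve the first with a positive rate. If there is none, probe and serve a steady user. As $\varepsilon\to0$, the bursty users contribute $D_{j-1}/D_K$ to the left side of \eqref{eq:Cn}, and the steady user contributes $e_j$.
\end{IEEEproof}

\subsection{The Scheduling Gain for Heterogeneous Users}
The two theorems show that the homogeneous formula, applied to each user separately, determines the optimal PF utility of any system up to a small constant per user.

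\begin{corollary}\label{cor:pf}
The PF point satisfies
\begin{equation}\label{eq:pf}
\eta_{1/2}\le\Big(\prod_{k=1}^K\frac{T_k^*}{h_k(1/K)}\Big)^{1/K}\le C_K .
\end{equation}
The throughput $\bm T$ of Algorithm 1 in equal mode satisfies
\begin{equation}\label{eq:kelly}
\frac1K\sum_{k=1}^K\frac{T_k'}{T_k}\le\frac{C_K}{\eta_{1/2}}\qquad\text{for all }\bm T'\in\mathcal R .
\end{equation}
If $K\ge L$, the geometric mean of $\bm T$ is at least $4\eta_{1/2}/(5-\beta)$ times that of $\bm T^*$.
\end{corollary}

\begin{IEEEproof}
Theorem~\ref{th:ach} and \eqref{eq:eta} give $T_k\ge\eta_{1/2}h_k(1/K)$. This implies the lower bound in \eqref{eq:pf} and, with \eqref{eq:conv}, the inequality \eqref{eq:kelly}. The other claims follow because a geometric mean is at most the arithmetic mean.
\end{IEEEproof}

With right side $1$, \eqref{eq:kelly} would be the definition of proportional fairness in \cite{kelly}.

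The middle term of \eqref{eq:pf} equals $1$ for identical users. It can also approach $C_K$ as $K\to\infty$. In the sharpness example, let a fraction $e_j/C_K$ of the users be steady and the rest bursty, and draw the probed users uniformly within each class. As $K\to\infty$ and $\varepsilon\to0$, every ratio $T_k/h_k(1/K)$ tends to $C_{\lceil L\rceil}$, which equals $C_K$ for $K\ge L$.

\subsection{The Throughput Region}
Other utilities and queue stability depend on all of $\mathcal R$. Define
\[
\mathcal H^\delta=\Big\{\bm T\ge0:\ T_k\le h_k^\delta(\phi_k)\text{ for all $k$, for some }\bm\phi\ge0\text{ with }\sum_k\phi_k\le1\Big\},
\]
and let $\mathcal H=\mathcal H^0$. These sets are compact and convex. In them, the users interact only through the sum of their shares.

\begin{theorem}\label{th:region}
For arbitrary $F_1,\dots,F_K$ in the model of Section II,
\[
\eta_{3/2}\,\mathcal H\ \subseteq\ \mathcal H^{3/2}\ \subseteq\ \mathcal R\ \subseteq\ 2\mathcal H .
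\]
\end{theorem}

\begin{IEEEproof}
The first two inclusions follow from \eqref{eq:eta} and Theorem~\ref{th:ach}, with zero shares handled by continuity. For the last, it suffices to compare the maxima of linear functions with positive weights, because $\mathcal H$ is compact, convex and closed downward in the nonnegative orthant. Absorbing the weights into the rates, we need only compare the maximal sums.

By Lagrange duality for the concave functions $h_k$, there is $\lambda\ge0$ such that
\[
\frac1{\beta L}\max_{\bm T\in\mathcal H}\sum_kT_k=\lambda+\sum_k\alpha_k,\qquad
\alpha_k=\max_{0\le\phi\le1}\Big(\frac{h_k(\phi)}{\beta L}-\lambda\phi\Big)\ge0 .
\]
In particular, $W_k(n,N)\le L(\lambda+n\alpha_k)$ for all $n\ge1$. Put $\tau=2\lambda(1-1/L)$. We claim that
\begin{equation}\label{eq:claim}
g_k(\tau)\le2\alpha_k+2\lambda/L .
\end{equation}

Drop the index $k$. Let $n$ be the largest integer in $[1,\lceil L\rceil]$ with $(n-2)\alpha\le\lambda$. Put $y=\lambda+n\alpha$, so that $y\le2\lambda+2\alpha$. Lemma~\ref{lem:tail} gives $g(\rho y)\le y/D_n$.

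If $\tau<\rho y$, then $\tau+g(\tau)\le\rho y+g(\rho y)\le y$, since $m+g(m)$ is nondecreasing. This gives \eqref{eq:claim}.

If $\tau\ge\rho y$, then $g(\tau)\le y/D_n$. With $z=(n-1)/L\in[0,1)$, we have $2D_n=n(2-z)$. It thus suffices to show
\[
\lambda+n\alpha\le n(2-z)(\alpha+\lambda/L).
\]
This is clear if $n=\lceil L\rceil$. Otherwise $(n-1)\alpha>\lambda$, and it follows by adding $n(2-z)\alpha\ge n\alpha+(1-z)\lambda$ and $n(2-z)\lambda/L\ge z\lambda$. So \eqref{eq:claim} holds.

Each user is probed at most once, so \eqref{eq:thr} and \eqref{eq:claim} give
\[
\frac1{\beta L}\sum_k\E B_k\le2\sum_k\alpha_k+\E\big[e_J\tau+2\lambda D_J/L\big].
\]
The expression in brackets equals $2\lambda$ at $J=1$. For $J<\lceil L\rceil$, its increment is $(2\lambda e_{J+1}-\tau)/L\le0$. The right side is therefore at most $2(\lambda+\sum_k\alpha_k)$.
\end{IEEEproof}

For light users, Theorems~\ref{th:conv} and~\ref{th:region} give a simple admission test. Call $T_k/V_k$ the \emph{load} of user $k$. A demand vector is infeasible if the total load exceeds $(5-\beta)/4$. It is feasible if the total load is at most $\eta_{3/2}$ and no single load exceeds $\beta\eta_{3/2}$.

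\section{Learning, Probing and Scheduling with Unknown Distributions}
Suppose that the controller knows none of the $F_k$. The learning scheme of \cite{zhou} replaces expectations by averages over past probes, and is supported there by an informal argument and by simulation. We make the same substitution in Algorithm 1. Quantiles are replaced by ranks, as in \cite{bonald,patil}.

\begin{algorithm}
\caption{Learning, probing and scheduling by scores}
In the first $K$ slots, probe each user once\;
\For{each later slot}{
Compute $\hat\psi_k,\hat\theta_k,\hat v_k$ from \eqref{eq:psi}--\eqref{eq:theta}, using the empirical law $\hat F_k$ of the $m_k$ stored samples of user $k$\;
Run Algorithm 1 with these functions and with
$\hat U_k=\big(\#\{\text{samples}<R_k\}+\xi_k(1+\#\{\text{samples}=R_k\})\big)/(m_k+1)$\;
Store the rates probed in this slot\;
}
\end{algorithm}

\begin{theorem}\label{th:learn}
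In the model of Section II, Algorithm 2 almost surely gives every user $k$
\[
\liminf_{I\to\infty}\frac1I\sum_{i=1}^IB_k(i)\ge
\begin{cases}h_k^{1/2}(1/K)&\text{in equal mode},\\ h_k^{3/2}(\phi_k)&\text{in weighted mode}.\end{cases}
\]
\end{theorem}

\begin{IEEEproof}
\emph{Every user is probed infinitely often.} Whatever the estimates are, $\sigma(t,u)\ge1-t$ and $p(t,u)\le t$. Hence $a_k\ge(1-A_k)^{b_k}(1-b_kA_k/L)^+$, which tends to $1$ as $A_k\to0$. Also $\sigma(1-p)=1-t$, so $t\ge1/2$ forces $\sigma\le3/4$ or $p\ge1/3$. Thus $A_l\ge1/2$ implies
\[
a_l\le\max\{(3/4)^{b_l},\,1-b_l/(3L)\}<1 .
\]
So in every slot, given the past, user $k$ is probed first with probability bounded away from zero. The conditional Borel--Cantelli lemma applies.

The decision to probe a user is independent of its current rate, so its stored samples are i.i.d.\ with law $F_k$. Almost surely, then, $\hat F_k\to F_k$ uniformly and the empirical mean tends to $r_k$, for all $k$. Fix such a sample path.

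\emph{The scores converge.} Drop the user index. Since $g(m)=r-\int_0^m(1-F)$, we have $\hat g\to g$ locally uniformly. Also $\hat Q(\hat u)\to Q(u)$ whenever $\hat u\to u$ and $Q$ is continuous at $u$. By \eqref{eq:psi}, $\psi(u)$ is a function of the pair $(g(Q(u)),Q(u))$ that is continuous away from $(0,0)$. The pair is never $(0,0)$, because $g(0)=r>0$. Hence $\hat\theta(\hat u)\to\theta(u)$ at every such $u$. For $0<t<1$ the set $\{\theta=t\}$ is null, so $\hat v(t)\to v(t)$.

Now evaluate the rules of all slots on one fresh, independent copy of $(A_l,R_l,\xi_l)_{l\le K}$. Each $\hat U_l$ tends to the quantile \eqref{eq:U}. So all scores converge almost surely to those of Algorithm 1.

\emph{The guarantee passes to the limit.} The inequality $B_k\ge R_kY_k$ holds for any scores with $c_l\le a_l$, and \eqref{eq:Y} is lower semicontinuous in the scores. Let $\mathcal F_i$ be the history through slot $i$. Fatou's lemma gives
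\[
\liminf_{i\to\infty}\E[B_k(i)\mid\mathcal F_{i-1}]\ge\E[R_kY_k],
\]
where the right side is computed for Algorithm 1 and is bounded below by \eqref{eq:RY}.

Finally, truncating $B_k(i)$ at an integer $m$ lowers its conditional mean by at most $g_k(m)$. By the strong law for bounded martingale differences, the lower limit of the time average is almost surely at least $\E[R_kY_k]-g_k(m)$. Let $m\to\infty$.
\end{IEEEproof}

\section{Numerical Examples}

\subsection{Evaluation of the Constants}
The table lists the constants for $K\ge1/\beta-1$, rounded to three decimals. They hold for all rate distributions. The last column is the fraction of the optimal geometric-mean throughput that Algorithm 1 is guaranteed to attain in equal mode.

\begin{center}
\begin{tabular}{ccccc}
\toprule
$\beta$&$\eta_{1/2}$&$\eta_{3/2}$&$C_K$&$\eta_{1/2}/C_K$\\
\midrule
0.10&0.892&0.694&1.222&0.730\\
0.05&0.948&0.848&1.237&0.767\\
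0.01&0.990&0.970&1.247&0.794\\
\bottomrule
\end{tabular}
\end{center}

\subsection{Comparison with Probing in the Order of Mean Rates}
Let $K\ge\max\{4,L\}$ be even, with $K/2$ steady and $K/2$ bursty users. The rule of \cite{zhou}, which was not designed for this case, probes in decreasing order of mean rate divided by running throughput. It stops when one more probe would not raise the expected reward.

All means equal $1$ here, so the order is by increasing throughput. A second steady user cannot improve on the first, so the rule stops before reaching it. Hence a bursty user is probed only while its running throughput is at most the second smallest among the steady users. The steady throughputs sum to at most $1$. A bursty user therefore gets at most $2/(K-2)$ in the long run.

Algorithm 1 gives the same user at least $\eta_{1/2}h_k(1/K)$, and $h_k(1/K)\to\beta LD_K/K\ge L/(2K)$ as $\varepsilon\to0$. The two throughputs differ by a factor of order at least $1/\beta$. Each steady user still gets at least $\eta_{1/2}(1-\beta)/K$.

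\section{Conclusion}
For independent channels with linear probing overhead, users with conflicting needs can share a slot at almost no cost to one another. Each can be given its homogeneous PF throughput, up to half a probe, by scores computed from its own distribution. When $K\ge1/\beta-1$, no scheme improves on the homogeneous values by as much as $25\%$ on average. The same single-user formulas bound the whole throughput region, and the guarantees persist in the long run when the distributions are learned.

We have not determined whether another scheme can remove the half probe. The factor $2$ in Theorem~\ref{th:region} is not claimed to be sharp, and Theorem~\ref{th:learn} gives no rate of convergence.

\appendices
\section{Proof of Lemma~\ref{lem:half}}
\emph{Step 1: an area formula.} Let $\Gamma(u)=\int_u^1Q$, so that $\Gamma(0)=r$ and $\Gamma(u)-(1-u)Q(u)=g(Q(u))$. Separating the cases $A\ge\Theta$ and $A<\Theta$,
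\[
\E[R\,\omega(\gamma(Z))]=\int_0^1\omega(t,v(t))\,\Gamma(v(t))\,dt+\int_0^1\theta(u)\,\omega(\theta(u),u)\,Q(u)\,du .
\]
With subscripts denoting partial derivatives,
\begin{align*}
\omega(t,v(t))\,\Gamma(v(t))&=(x-1)(1-t)^{n-1}r+\int_0^{v(t)}(\omega_u\Gamma-\omega Q)\,du,\\
\theta(u)\,\omega(\theta(u),u)&=\int_0^{\theta(u)}(\omega+t\omega_t)\,dt .
\end{align*}
Up to a null set, both double integrals run over $\Omega=\{(t,u)\in(0,1)^2:t<\theta(u)\}$, so the terms $\omega Q$ cancel. Differentiating $\omega=(x-1)\sigma^{n-1}-(n-1)tu\,\sigma^{n-2}$ gives
\[
\omega_u=(n-1)t\sigma^{n-2}P,\qquad \omega_t=-(n-1)\sigma^{n-2}\big(1+(1-u)P\big),
\]
where $P=x-2-(n-2)p$. With $d\mu=n(n-1)\,t\,\sigma^{n-2}\,dt\,du$, we obtain
\begin{equation}\label{eq:area}
n\,\E[R\,\omega(\gamma(Z))]=(x-1)r+\int_\Omega\big[P\,g(Q(u))-Q(u)\big]\,d\mu .
\end{equation}
All integrals converge absolutely, because $\sigma^{n-2}\le\max\{1,(1-t)^{n-2}\}$ and $Q$ is integrable.

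Define
\[
G(\zeta,m)=\big((x-1-\zeta)g(m)-m\big)^+ .
\]
Put $\zeta=1+(n-1)p$, so that $P\ge x-1-\zeta$. By \eqref{eq:psi}, $\Omega=\{p<\psi(u)\}$ is exactly the set where $G(\zeta,Q(u))>0$. Also $(x-1)r=G(0,0)$. Hence \eqref{eq:area} is at least $\int G\,d\nu$, where $\nu$ is a unit mass at $(0,0)$ plus the image of $\mu$, on the whole square, under $(t,u)\mapsto(\zeta,Q(u))$.

\emph{Step 2: comparison of two measures.} Let $\nu'$ be the measure under which $\zeta$ has Lebesgue measure on $[0,n]$ and, given $\zeta$, $m$ is distributed as $M_{\lfloor\zeta\rfloor}$. We claim that
\begin{equation}\label{eq:orth}
\nu\{\zeta\le z,\ m\le y\}\ge\nu'\{\zeta\le z,\ m\le y\}\qquad\text{for all }z,y\ge0 .
\end{equation}
We may assume $z\le n$. For $z\le1$, the unit mass suffices. Otherwise write $z=1+(n-1)p_0$ and $f=F(y)$, and note that $Q(u)\le y$ if and only if $u\le f$. Take $0<f<1$; the endpoints follow by continuity.

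The map $(t,u)\mapsto(\sigma,p)$ is a bijection of the open unit square, with $t=1-\sigma(1-p)$ and $tu=\sigma p$. Thus $t\,dt\,du=\sigma\,d\sigma\,dp$ and $d\mu=n(n-1)\sigma^{n-1}d\sigma\,dp$. The condition $u\le f$ becomes $\sigma\le(1-p+p/f)^{-1}$. The left side of \eqref{eq:orth} is therefore
\begin{align*}
1+(n-1)\int_0^{p_0}\Big(1-p+\frac pf\Big)^{-n}dp
&=1+\frac f{1-f}\Big[1-\Big(1-p_0+\frac{p_0}f\Big)^{-(n-1)}\Big]\\
&\ge1+\frac f{1-f}\big[1-f^{(n-1)p_0}\big]=\frac{1-f^z}{1-f}.
\end{align*}
Here we used $1-p_0+p_0/f\ge f^{-p_0}$. The right side of \eqref{eq:orth} is $\int_0^zf^{\lfloor\zeta\rfloor}d\zeta$. This is the linear interpolation between integers of the concave function $z\mapsto(1-f^z)/(1-f)$, so it lies below that function. This proves \eqref{eq:orth}.

\emph{Step 3: conclusion.} Since $g'=-(1-F)$ almost everywhere,
\[
G(\zeta,m)=\int_m^\infty\chi(\zeta,y)\,dy,\qquad
\chi(\zeta,y)=\big[1+(x-1-\zeta)(1-F(y))\big]\mathbf 1\{G(\zeta,y)>0\}.
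\]
For each $y$, the function $\chi(\cdot,y)$ is nonnegative and nonincreasing. By \eqref{eq:orth}, the integral of $\chi(\zeta,y)\mathbf 1\{m\le y\}$ is at least as large under $\nu$ as under $\nu'$. Integrating over $y$,
\[
\int G\,d\nu\ge\int G\,d\nu'=\sum_{0\le j<n}\int_j^{\min\{j+1,n\}}\E\,G(\zeta,M_j)\,d\zeta .
\]
The function $G$ is convex and nonincreasing in $\zeta$, and the midpoint of the $j$th interval is at most $j+1/2$. By Jensen's inequality, the last sum is at least
\[
\sum_{j\ge0}\min\{1,(n-j)^+\}\;\E\,G(j+\tfrac12,M_j)=W(n,x-\tfrac12).
\]
\hfill$\blacksquare$

\end{document}
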